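# Sharp Spectrum Optimality of the Lanczos Method for Fractional Powers and Stieltjes Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method for matrix functions (Lanczos-FA) approximates $f(A)b$ from a Krylov subspace. For fractional powers and Stieltjes functions, its error is known to be within a factor $O(\sqrt\kappa)$ of the best polynomial approximation error on the eigenvalues of $A$, where $\kappa$ is the condition number. We ask how much of this factor remains when Lanczos-FA is compared with polynomials of a fraction $c$ of its degree. For $f(x)=x^\alpha$ with $-1\le\alpha<1$ and $\alpha\ne0$, we show that the best factor has order $\kappa^\gamma$, where
$$\gamma=\max\Big\{0,\ \frac{1-2(n-1)\max\{\alpha,0\}}{2n}\Big\},\qquad n=\lfloor 1/c\rfloor .$$
For every Stieltjes function it has order $\kappa^{1/(2n)}$. In particular, $2k$ iterations for the square root match the best degree $k$ polynomial on the spectrum within a factor $4.4$, for every positive semidefinite matrix. With any fixed multiple of $k$ smaller than $2k$, a factor of order $\sqrt\kappa$ is necessary. If the competing polynomial may also adapt to $b$, a factor of order $\sqrt\kappa$ is necessary for every $c$.

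## 1 Introduction

Let $A=\sum_{i=1}^d\lambda_iu_iu_i^{\mathsf T}$ be a symmetric positive definite matrix with spectrum $\Lambda$ and condition number $\kappa(A)=\lambda_{\max}/\lambda_{\min}$. A scalar function $f$ defines the matrix $f(A)=\sum_i f(\lambda_i)u_iu_i^{\mathsf T}$. Products $f(A)b$ with a fractional power $f$ are used to sample and whiten Gaussian vectors [4, 9]. The covariance matrices in these applications are often close to singular, so error bounds that grow with $\kappa(A)$ say little about them.

The standard algorithm for computing $f(A)b$ is Lanczos-FA [5, 11]. Its classical analysis has no factor depending on $\kappa(A)$, but it sees only the interval $[\lambda_{\min},\lambda_{\max}]$. Recent near-optimality analyses [1, 3, 12] see the individual eigenvalues, but each of them loses a power of $\kappa(A)$. This paper answers the following question.

> If Lanczos-FA may run a constant factor longer than its competitor, how much of the dependence on the condition number disappears?

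### 1.1 The Lanczos method

Let the columns of $Q$ be an orthonormal basis of $\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$, and let $T=Q^{\mathsf T}AQ$. The eigenvalues of $T$ are the *Ritz values*.

**Definition 1.** The $k$th Lanczos-FA iterate and its error are
$$\mathsf{lan}_k(f):=Qf(T)Q^{\mathsf T}b,\qquad \mathsf{err}_k(f):=\|f(A)b-\mathsf{lan}_k(f)\|_2 .$$

All statements below concern exact arithmetic.

### 1.2 Optimality guarantees

For real $m>0$, write
$$E_m(f):=\min_{\deg(p)<m}\ \max_{x\in\Lambda}|f(x)-p(x)| .$$
The following notion is due to Amsel, Chen, Greenbaum, Musco and Musco [1].

**Definition 2 (Near spectrum optimality).** Lanczos-FA is nearly spectrum optimal on $(f,A,b,k)$ with parameters $C$ and $c$ if
$$\mathsf{err}_k(f)\le C\,\|b\|_2\,E_{ck}(f).$$

The same authors call the method *nearly instance optimal* if it satisfies the stronger inequality
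$$\mathsf{err}_k(f)\le C\min_{\deg(p)<ck}\|f(A)b-p(A)b\|_2. \tag{1}$$
The minimum in (1), maximized over unit vectors $b$, equals $E_{ck}(f)$ [1, Appendix C].

We study the tradeoff between the two parameters. For $0<c\le1$ and $\kappa\ge2$, let $C_f(c,\kappa)$ be the smallest $C$ for which Definition 2 holds for all $k\geq 1$, all $b$, and all $A$ of any dimension with $\kappa(A)\le\kappa$.

### 1.3 Existing near-optimality analyses

The classical bound uses the whole spectral interval; see [11] and [1, Section 1.3].

**Fact 3.** $\displaystyle \mathsf{err}_k(f)\le2\|b\|_2\min_{\deg(p)<k}\ \max_{x\in[\lambda_{\min},\lambda_{\max}]}|f(x)-p(x)|.$

Amsel et al. [1, Theorems 6 and 7] proved near spectrum optimality for $x^{-1/2}$ with $c=1/2$ and $C=3\kappa(A)/\sqrt{\pi k}$. For $x^{1/2}$ they proved a variant, with $\Lambda\cup\{0\}$ in place of $\Lambda$, in which $c=1/2$ and $C=3\kappa(A)^2/k^{3/2}$.

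Later work moved to $c=1$. For $f$ such that $f(x)$ or $f(x)/x$ is a Stieltjes function, Schweitzer [12] proved (1) with $C=1+\kappa(A)^2$. Chen and Persson [3] improved this to
$$C=\tfrac12\big(\kappa(A)^{1/2}+\kappa(A)^{-1/2}\big),$$
and showed that this constant is optimal in (1) when $f(x)=1/x$ and $c=1$. Their theorem gives $C_f(c,\kappa)=O(\sqrt\kappa)$ for every $c$, which is the best earlier bound we know. Their lower bound does not address Definition 2, nor any $c<1$.

### 1.4 Our contributions

Section 2 determines the order of $C_f(c,\kappa)$ in $\kappa$ for every $c$, both for powers (Theorem 4) and for all Stieltjes functions (Theorem 5). For $c\le1/2$ this order is polynomially smaller than $\sqrt\kappa$. No such improvement is possible in (1) (Theorem 6), so the two notions of optimality are separated. Section 3 gives explicit prefactors at $c=1/2$ for the two functions treated in [1]: $4.4$ for the square root and $2+\kappa(A)^{1/4}$ for its inverse. The fraction $1/2$ in [1] arose from a proof technique, but for the square root it turns out to be the exact threshold for a constant prefactor.

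Several of our tools are borrowed. The integral formula for the error is standard [7]. Reductions of the error to a single linear system appear in [2, 6]. Squaring a polynomial approximant is the device of [1]. Dividing a residual polynomial by its first linear factor, and reading a length scale from its behavior at the origin, are familiar from Nemirovskii's analysis of conjugate gradients for ill-posed problems; see [8].

## 2 Near spectrum optimality for powers and Stieltjes functions

Let $\mathcal F$ be the class of functions on $(0,\infty)$ of the form
$$f(x)=f(1)\pm\int_{[0,\infty)}\Big(\frac1{x+t}-\frac1{1+t}\Big)\,d\rho(t), \tag{2}$$
where $\rho$ is a nonzero positive measure with $\int(1+t)^{-2}d\rho(t)<\infty$. This class contains the *Stieltjes functions* $\int(x+t)^{-1}d\rho(t)$, among them $1/x$. It also contains $\log x$, and the powers $x^\alpha$ with $0<|\alpha|<1$, for which $d\rho=\pi^{-1}|\sin\alpha\pi|\,t^\alpha dt$.

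Our main result is the following.

**Theorem 4.** *Let $-1\le\alpha<1$ with $\alpha\neq0$, let $0<c\le1$, and put $n=\lfloor1/c\rfloor$. Then for $\kappa\ge2$,*
$$C_{x^\alpha}(c,\kappa)=\Theta(\kappa^\gamma),\qquad \gamma=\max\Big\{0,\ \frac{1-2(n-1)\max\{\alpha,0\}}{2n}\Big\},$$
*with implied constants depending only on $\alpha$ and $c$.*

The upper bound is proved in Appendix D and the lower bound in Appendix E. The exponent is a step function of $c$:

| $f$ | $\frac12<c\le1$ | $\frac13<c\le\frac12$ | $\frac14<c\le\frac13$ | $\frac15<c\le\frac14$ |
|---|---|---|---|---|
| $x^{1/2}$ | $\kappa^{1/2}$ | $1$ | $1$ | $1$ |
| $x^{1/4}$ | $\kappa^{1/2}$ | $\kappa^{1/8}$ | $1$ | $1$ |
| $x^{1/6}$ | $\kappa^{1/2}$ | $\kappa^{1/6}$ | $\kappa^{1/18}$ | $1$ |
| $x^{-1/2},\ x^{-1}$ | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/6}$ | $\kappa^{1/8}$ |

In particular, a prefactor independent of $\kappa$ exists if and only if
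$$\alpha>0\qquad\text{and}\qquad c\le\frac1{1+\lceil1/(2\alpha)\rceil}.$$

The last row of the table is the worst behavior in $\mathcal F$, and every Stieltjes function exhibits it.

**Theorem 5.** *For every $f\in\mathcal F$ and all integers $k,n\ge1$,*
$$\mathsf{err}_k(f)\le48\,n\,\kappa(A)^{1/(2n)}\,\|b\|_2\,E_{k/n}(f).$$
*For $f(x)=1/x$, the factor $48n$ may be replaced by $4$. If $f$ is a Stieltjes function and $n=\lfloor1/c\rfloor$, then $C_f(c,\kappa)=\Theta(\kappa^{1/(2n)})$, with implied constants depending only on $f$ and $c$.*

The upper bounds are proved in Appendix C and the lower bound in Appendix E. The case $1/x$ is a statement about the Euclidean error of the conjugate gradient method. Taking $n=\lceil\frac12\log_2\kappa\rceil$ shows that this method is nearly spectrum optimal with $C=8$ at a logarithmic cost in iterations.

### 2.1 Proof sketch

By (2), the Lanczos-FA error is an integral of conjugate gradient errors for the matrices $A+tI$. Each of these is optimal in its energy norm, so it can be bounded by exhibiting one residual polynomial. Passing between the energy norm and the Euclidean norm costs a factor of up to $\sqrt{x/\lambda_{\min}}$ at an eigenvalue $x$. We spend the extra degree on cancelling this factor.

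Consider $f(x)=1/x$, and let $u$ be the residual polynomial of the best approximation on $\Lambda$, whose error is $E$. Put $\eta=\lambda_{\min}E$. Deleting the smallest zero of $u$ gives a polynomial $V$ that is $O(\eta)$ at all eigenvalues above $4\lambda_{\min}$. The residual polynomial $uV^{n-1}$ then yields a prefactor of order $1+\sqrt\kappa\,\eta^{n-1}$, while the residual polynomial $1$ yields $1/\eta$. The smaller of the two is $O(\kappa^{1/(2n)})$.

For positive powers, the best approximation also supplies a polynomial that decays like $1/x$ on the upper part of $\Lambda$. Using it as one of the $n$ factors removes $\lambda_{\max}$ from the estimate. Balancing the three residual polynomials gives $\gamma$.

The hard instances have one small eigenvalue, one narrow cluster at an intermediate scale, and $\ell$ narrow clusters at the top. A polynomial of degree less than $(n+1)\ell$ has at most $n$ zeros near one of the top clusters. This count produces the floor in $\lfloor1/c\rfloor$.

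### 2.2 Implications for instance optimality

In (1), a constant factor more iterations does not reduce the exponent.

**Theorem 6.** *For every $f\in\mathcal F$, every $0<c\le1$ and all large $\kappa$, there is an instance with $\kappa(A)=\kappa$ on which (1) requires $C=\Omega(\sqrt\kappa)$. The implied constant depends only on $f$ and $c$.*

We prove this in Appendix E.3. For powers and Stieltjes functions it matches the upper bound of [3]. Thus for the square root at $c=1/2$, the best prefactor is $\Theta(1)$ for spectrum optimality and $\Theta(\sqrt\kappa)$ for instance optimality.

Random vectors behave better. By [1, Appendix C.1], spectrum optimality with prefactor $C$ implies (1) with prefactor $C\|b\|_2/\min_i|u_i^{\mathsf T}b|$. For a standard Gaussian $b$, Theorem 4 therefore gives (1) for the square root with $c=1/2$ and $C=O(d^{3/2})$, with probability $0.99$, whatever the condition number.

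## 3 Explicit bounds for $A^{\pm1/2}b$

Let $\mu=\|b\|_2^{-2}\sum_i(u_i^{\mathsf T}b)^2\delta_{\lambda_i}$ be the spectral measure of $b$. Instance optimality measures the competitor in $L^2(\mu)$, and spectrum optimality measures it uniformly on $\Lambda$. For the square root, $L^4(\mu)$ suffices.

**Theorem 7.** *Let $A$ be positive semidefinite. For every $k\ge1$,*
$$\mathsf{err}_k(x^{1/2})\le4.4\,\|b\|_2\min_{\deg(p)\le k/2}\|\sqrt x-p\|_{L^4(\mu)}\le4.4\,\|b\|_2\min_{\deg(p)\le k/2}\ \max_{x\in\Lambda}|\sqrt x-p(x)|.$$

So, for the square root, the interval in Fact 3 can be replaced by the spectrum if the degree is halved and the constant $2$ becomes $4.4$.

**Theorem 8.** *For every $k\ge1$,*
$$\mathsf{err}_k(x^{-1/2})\le\big(2+\kappa(A)^{1/4}\big)\,\|b\|_2\,E_{k/2}(x^{-1/2}).$$

Both theorems are proved in Appendix B. The prefactors of [1] decrease with $k$, but they fall below ours only when $k$ reaches order $\kappa(A)^{4/3}$ and $\kappa(A)^{3/2}$, respectively. The bound of [3] uses the full degree, so it can be the better one when $\kappa(A)$ is moderate and convergence is fast. It gives no information for singular $A$, to which Theorem 7 still applies.

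The exponent $4$ in Theorem 7 cannot be lowered, even with more iterations.

**Proposition 9.** *Let $1\le q<4$ and $0<c\le1$. There is no constant $C$ such that*
$$\mathsf{err}_k(x^{1/2})\le C\|b\|_2\min_{\deg(p)<ck}\|\sqrt x-p\|_{L^q(\mu)}$$
*holds on all instances.*

The proof is in Appendix E.4.

## 4 Outlook

**Other functions.** For the logarithm, Theorem 5 and inequality (15) below determine $C_f(c,\kappa)$ up to a factor $\log\kappa$. We have not treated the exponential or powers with $|\alpha|>1$, which lie outside $\mathcal F$.

**Constants.** We do not expect $4.4$ to be optimal. We also do not know whether the factor $n$ in Theorem 5 is needed, which matters when $c$ shrinks with $\kappa$.

**Finite precision.** Our hard instances use very narrow clusters, and our upper bounds use exact orthogonality. It remains to find analogues in which $\Lambda$ is replaced by a union of short intervals that models rounding error.

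## Appendix A. Preliminaries

### A.1 Notation

Write $a=\lambda_{\min}$ and $M=\lambda_{\max}$. In Appendices A–D we write $\kappa=M/a$ and normalize $\|b\|_2=1$, so that $\|h\|_\mu:=\|h\|_{L^2(\mu)}=\|h(A)b\|_2$.

If $\mu$ has at most $k$ atoms, then $\mathcal K_k(A,b)$ is invariant and $\mathsf{err}_k(f)=0$. We therefore assume that it has more than $k$ atoms. We use three standard facts (see [11] and [3, Sections 1.4 and 2]):

- The Ritz values $\theta_1,\dots,\theta_k$ are distinct and lie in $(a,M)$.
- The polynomial $\chi(x):=\prod_i(1-x/\theta_i)$ is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$.
- $\mathsf{lan}_k(f)=p(A)b$, where $p$ is the polynomial of degree less than $k$ that interpolates $f$ at the Ritz values.

### A.2 The interpolation error

**Lemma 10** ([7]). *Let $f\in\mathcal F$. Let $p$, of degree less than $m$, interpolate $f$ at distinct positive nodes $y_1,\dots,y_m$, and let $u(x)=\prod_j(1-x/y_j)$. Then for $x>0$,*
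$$|f(x)-p(x)|=|u(x)|\,g_u(x),\qquad g_u(x):=\int\frac{d\rho(t)}{(x+t)\,u(-t)} .$$

*Proof.* The function $(1-u(x)/u(-t))/(x+t)$ is a polynomial in $x$ of degree less than $m$, and it agrees with $1/(x+t)$ at the nodes. The interpolation error of $1/(x+t)$ is therefore $u(x)/((x+t)u(-t))$. Constants are interpolated exactly, so integrating in (2) gives the claim. ∎

For positive powers, the formula extends to $x=0$ by monotone convergence.

For $t\geq0$ with $a+t>0$, define
$$e_t(x):=\frac{\chi(x)}{(x+t)\chi(-t)},\qquad N(t):=\frac{\|\chi/\sqrt{x+t}\,\|_\mu}{\chi(-t)} .$$
Then $\|e_t\|_\mu$ and $N(t)$ are the Euclidean and energy errors of conjugate gradients for $A+tI$.

**Lemma 11.** *For $f\in\mathcal F$ and positive definite $A$,*
$$\mathsf{err}_k(f)=\|\chi g_\chi\|_\mu\le\int\|e_t\|_\mu\,d\rho(t). \tag{3}$$
*Moreover, whenever $a+t>0$, every polynomial $r$ with $\deg(r)\le k$ and $r(-t)\ne0$ satisfies*
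$$\sqrt{a+t}\,\|e_t\|_\mu\le N(t)\le\frac{\|r/\sqrt{x+t}\,\|_\mu}{|r(-t)|}\le\max_{x\in\Lambda}\frac{|r(x)|}{\sqrt{x+t}\,|r(-t)|}. \tag{4}$$

*Proof.* Lemma 10 and the triangle inequality give (3). For the middle inequality in (4), write $r/r(-t)=\chi/\chi(-t)+(x+t)P$ with $\deg(P)<k$. The two summands are orthogonal with respect to $d\mu(x)/(x+t)$. The outer inequalities are immediate. ∎

### A.3 The best approximation on the spectrum

Given $n$, put $m=\lceil k/n\rceil$. Then
$$E_{k/n}(f)=E_m(f),\qquad n(m-1)+1\le k,\qquad m<|\Lambda|. \tag{5}$$

**Lemma 12.** *Let $f\in\mathcal F$ and $E=E_m(f)$. There are eigenvalues $x_0,\dots,x_m$ and nodes $y_1,\dots,y_m$ with*
$$a=x_0<y_1<x_1<\dots<y_m<x_m$$
*such that $u(x)=\prod_j(1-x/y_j)$ satisfies $|u|g_u\le E$ on $\Lambda$, with equality at every $x_j$.*

*Proof.* By Lemma 10, no polynomial of degree less than $m$ agrees with $f$ at $m+1$ points, so $E>0$. By the alternation theorem on finite sets [10, Theorem 1.11], the error of the best approximation takes the values $\pm E$ with alternating signs at some $x_0<\dots<x_m$ in $\Lambda$. It therefore vanishes at points $y_j\in(x_{j-1},x_j)$, and its modulus is $|u|g_u$ by Lemma 10. This function is strictly decreasing on $(0,y_1]$, which forces $x_0=a$. ∎

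## Appendix B. Proofs of Theorems 7 and 8

We first reduce the square root to a single shifted system, with a shift that depends on the Ritz values.

**Lemma 13.** *Let $A$ be positive semidefinite and let $s>0$ solve $\chi(-s)=2$. Then*
$$\mathsf{err}_k(x^{1/2})\le\frac4{e\ln2}\,sN(s).$$

*Proof.* The function $t\mapsto\chi(-t)=\prod_i(1+t/\theta_i)$ is convex and log-concave on $[0,\infty)$. Convexity gives $\chi(-t)\ge1+t/s$ for $t\ge s$, and log-concavity gives $\chi(-t)\ge2^{t/s}$ for $t\le s$. Since $\min_{z\ge0}2^z/(1+z)=\beta:=(e\ln2)/2<1$, we have $\chi(-t)\ge\beta(1+t/s)$ for all $t\ge0$.

Lemma 10 with the single node $s$ shows that $g_{1-x/s}(x)=s/(\sqrt x+\sqrt s)$. Hence
$$g_\chi(x)\le\frac{s}{\beta(\sqrt x+\sqrt s)}\le\frac s{\beta\sqrt{x+s}} .$$
It follows that $\mathsf{err}_k(x^{1/2})=\|\chi g_\chi\|_\mu\le(s/\beta)\,\chi(-s)N(s)=(2/\beta)\,sN(s)$. ∎

*Proof of Theorem 7.* Let $\deg(p)\le k/2$, and put $h=p-\sqrt x$ and $D=\|h\|_{L^4(\mu)}$. The polynomial $r=p^2-x$ has degree at most $k$, and $r(-s)=p(-s)^2+s\ge s$. By Cauchy–Schwarz,
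$$r^2\le h^2(2\sqrt x+|h|)^2\le h^2(x+s)(4+h^2/s).$$
Applying (4) with this $r$ and with $r=1$ gives
$$s^2N(s)^2\le\min\{4D^2+D^4/s,\ s\}\le(2+\sqrt5)D^2 .$$
The last inequality follows by considering $s\le(2+\sqrt5)D^2$ and $s>(2+\sqrt5)D^2$ separately. Lemma 13 now gives the theorem, because $4\sqrt{2+\sqrt5}/(e\ln2)<4.37$. ∎

*Proof of Theorem 8.* Here $f(x)=\int(x+t)^{-1}d\rho(t)$ and $\chi(-t)\ge1$. So $g_\chi(x)\le x^{-1/2}$, and $\mathsf{err}_k(f)\le N(0)$.

Let $p$ attain $E=E_{k/2}(f)$. The polynomial $r=1-xp^2$ has degree at most $k$ and $r(0)=1$. On $\Lambda$,
$$|r(x)|/\sqrt x=\sqrt x\,|x^{-1/2}-p(x)|\,|x^{-1/2}+p(x)|\le2E+\sqrt M\,E^2.$$
Using (4) with this $r$ and with $r=1$, and bounding a minimum by a geometric mean,
$$N(0)\le2E+\min\{\sqrt M E^2,\ a^{-1/2}\}\le(2+\kappa^{1/4})E.\qquad∎$$

## Appendix C. The upper bounds in Theorem 5

### C.1 The inverse

**Lemma 14.** $\mathsf{err}_k(1/x)\le4\kappa^{1/(2n)}E_{k/n}(1/x)$.

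*Proof.* Take $E$, $u$, $x_j$ and $y_j$ from Lemma 12. Here $g_u(x)=1/x$, so $|u(x)|\le Ex$ on $\Lambda$. Let $V(x)=u(x)/(1-x/y_1)$, which is positive and nonincreasing on $[0,x_1]$. Equality of the errors at $a$ and $x_1$ gives
$$\Big(\frac1a-\frac1{y_1}\Big)V(a)=\Big(\frac1{y_1}-\frac1{x_1}\Big)V(x_1)<\frac{V(a)}{y_1},$$
and so $y_1<2a$.

Let $x\in\Lambda$. If $x\le2y_1$, then $|V(x)|\le1$ and $x\le4a$. If $x>2y_1$, then $|V(x)|\le2y_1|u(x)|/x\le4aE$. By (5), the polynomial $r=uV^{n-1}$ has degree at most $k$, so (4) with $t=0$ gives
$$\mathsf{err}_k(1/x)\le E\max\{2,\ \sqrt\kappa\,(4aE)^{n-1}\}.$$
This proves the lemma when $4aE\le\kappa^{-1/(2n)}$. Otherwise, $r=1$ gives $\mathsf{err}_k(1/x)\le1/a<4\kappa^{1/(2n)}E$. ∎

### C.2 Summing over shifts

Let $f\in\mathcal F$, and take $E$ and $u$ from Lemma 12. Apply Lemma 14 to $A+tI$, and bound the best approximation error for $1/(x+t)$ by the error of interpolation at the zeros of $u$. This gives
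$$\|e_t\|_\mu\le4\Big(\frac{M+t}{a+t}\Big)^{1/(2n)}\max_{x\in\Lambda}\frac{|u(x)|}{(x+t)u(-t)}. \tag{6}$$

Let $J=\lceil\log_2\kappa\rceil$. Partition $[0,\infty)$ into
$$I_j=\{t:2^ja\le a+t<2^{j+1}a\}\quad(0\le j<J),\qquad I_J=\{t:a+t\ge2^Ja\}.$$
For each $j$ there is a single eigenvalue $\xi_j$ such that
$$\max_{x\in\Lambda}\frac{|u(x)|}{x+t}\le2\,\frac{|u(\xi_j)|}{\xi_j+t}\qquad\text{for all }t\in I_j .$$
For $j<J$, let $t_j=\min I_j$ and let $\xi_j$ maximize $|u(x)|/(x+t_j)$. The claim then follows from $x+t_j\le x+t\le2(x+t_j)$. For $j=J$, let $\xi_J$ maximize $|u(x)|$, and use $a+t\le x+t\le2(a+t)$.

The integral of the maximum in (6) over $I_j$ with respect to $\rho$ is therefore at most $2|u(\xi_j)|g_u(\xi_j)\le2E$. On $I_j$ we also have $(M+t)/(a+t)\le1+\kappa2^{-j}\le3\kappa2^{-j}$. By (3),
$$\mathsf{err}_k(f)\le8E\sum_{j\ge0}(3\kappa2^{-j})^{1/(2n)}\le\frac{8\sqrt3\,n}{1-2^{-1/2}}\,\kappa^{1/(2n)}E\le48\,n\,\kappa^{1/(2n)}E .$$
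The middle step uses $1-2^{-1/(2n)}\ge(1-2^{-1/2})/n$, which holds by concavity. ∎

## Appendix D. The upper bound in Theorem 4

Since $c\le1/n$, it suffices to prove $\mathsf{err}_k(x^\alpha)\lesssim\kappa^\gamma E$, where $E=E_m(x^\alpha)$ and $m=\lceil k/n\rceil$. In this appendix, $\lesssim$ hides constants depending only on $\alpha$ and $n$.

Theorem 5 covers the cases $n=1$ and $\alpha<0$. Theorem 7 covers $\alpha=1/2$ with $n\ge2$. If $m=1$, Fact 3 gives $\mathsf{err}_k\le2E$, because a monotone function has the same best constant approximation on $\Lambda$ as on $[a,M]$. We may thus assume that $0<\alpha<1$, $\alpha\ne1/2$, $n\ge2$ and $m\ge2$.

### D.1 Two scales and two auxiliary polynomials

Take $u$ from Lemma 12 and write $u(x)=\sum_{j=0}^m(-1)^j\sigma_jx^j$. Here $\sigma_j$ is the $j$th elementary symmetric function of the numbers $1/y_i$. Define
$$L:=\frac1{\sigma_1},\qquad S:=\Big(\sum_{i\ge2}\frac1{y_i}\Big)^{-1},\qquad\eta:=\frac E{S^\alpha}.$$
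Then $L<S$, and
$$\sigma_{j+1}\le\sigma_j/S\quad(j\ge1),\qquad\sigma_2\ge\frac1{2LS}. \tag{7}$$
For the first inequality, split off the factor with the largest index from each term of $\sigma_{j+1}$. For the second, note that $2\sigma_2=\sum_iy_i^{-1}(\sigma_1-y_i^{-1})\ge\sigma_1/S$.

We use the normalized Taylor remainders
$$v(x):=\frac{1-u(x)}{\sigma_1x},\qquad w(x):=\frac{u(x)-1+\sigma_1x}{\sigma_2x^2}=\frac{\sigma_1(1-v(x))}{\sigma_2x}.$$
These are polynomials of degrees $m-1$ and $m-2$, with alternating coefficients and $v(0)=w(0)=1$. Hence $v(-t)\ge1$ and $w(-t)\ge1$ for $t\ge0$. By (7), when $|x|\le S/2$ each term of either polynomial is at most half the preceding term in modulus. Consequently $v$ and $w$ take values in $[1/2,1]$ on $[0,S/2]$, and $v(-t)\le2$ for $0\le t\le S/2$. Since $u(-t)=1+tv(-t)/L$, we obtain
$$u(-t)\ge1+\frac tL+\frac{t^2}{2LS}\quad(t\ge0),\qquad u(-t)\le\frac{2(t+L)}L\quad(0\le t\le S/2). \tag{8}$$

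Call an eigenvalue *low* if it is at most $S/2$, and *high* otherwise.

**Lemma 15.** *We have $\eta\le1$. At every low eigenvalue, $|u(x)|\lesssim E/L^\alpha$. At every high eigenvalue,*
$$|u(x)|\lesssim\eta x/L,\qquad|v(x)|\lesssim\eta+L/x,\qquad|w(x)|\lesssim S/x .$$

*Proof.* By Lemma 12 and (8),
$$E=u(a)g_u(a)\le\frac{\sin\alpha\pi}\pi\int_0^\infty\frac{t^{\alpha-1}\,dt}{1+t/L}=L^\alpha,$$
so $\eta\le1$.

Let $x$ be low. The interval $[(x+L)/8,(x+L)/4]$ lies in $[0,S/2]$. Restricting the integral defining $g_u$ to this interval and using (8) gives $g_u(x)\gtrsim L(x+L)^{\alpha-1}$. Hence
$$|u(x)|\lesssim E(x+L)^{1-\alpha}/L. \tag{9}$$
If $x\ge4L$, then $|u(x)|=xv(x)/L-1\ge x/(4L)$, and (9) gives $x^\alpha\lesssim E\le L^\alpha$. So $x\lesssim L$ in every case, and (9) gives the claim.

Let $x$ be high. Restricting the integral to $[S/4,S/2]$ gives $g_u(x)\gtrsim LS^\alpha/x$, which proves the bound on $u$. Then $|v(x)|\le L(1+|u(x)|)/x\lesssim\eta+L/x\le3$. Finally, (7) gives $|w(x)|\le2S(1+|v(x)|)/x\lesssim S/x$. ∎

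### D.2 Bounding the shifted errors

Put
$$H:=\min\{\eta^{n-1}\sqrt S,\ \eta^n\sqrt M\}.$$

**Lemma 16.** $\displaystyle\mathsf{err}_k(x^\alpha)\lesssim E+R$, *where* $\displaystyle R:=\int_0^St^{\alpha-1}\min\Big\{1,\frac H{\sqrt{a+t}}\Big\}\,dt$.

*Proof.* We apply (4) to
$$r_1=uv^{n-2}w,\qquad r_2=uv^{n-1}.$$
Their degrees are $n(m-1)$ and $n(m-1)+1$, which are at most $k$ by (5). Both satisfy $r_i(-t)\ge u(-t)$. By Lemma 15, both are $O(E/L^\alpha)$ at low eigenvalues. At high eigenvalues $L/x\le2L/S\le2$, so
$$|r_1(x)|\lesssim\eta^{n-1}S/L+\eta,\qquad|r_2(x)|\lesssim\eta^nx/L+\eta. \tag{10}$$

Let $0<t\le S$, and choose the $r_i$ corresponding to the smaller term in the definition of $H$. By (10), $|r_i(x)|/\sqrt x\lesssim H/L+\eta/\sqrt S$ at all high eigenvalues. Use (4) with $u(-t)\ge(t+L)/L$, and combine the result with the bound $\|e_t\|_\mu\le1/t$ given by $r=1$. This yields
$$\|e_t\|_\mu\lesssim\frac{EL^{1-\alpha}}{t(t+L)}+\frac\eta{\sqrt{tS}}+\frac1t\min\Big\{1,\frac H{\sqrt{a+t}}\Big\}\qquad(0<t\le S). \tag{11}$$

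For $t>S$, use $r_1$. It is $O(\eta S/L)$ at high eigenvalues, and $u(-t)\ge t^2/(2LS)$. Thus
$$\|e_t\|_\mu\lesssim\frac{EL^{1-\alpha}}{t(t+L)}+\frac{\eta S^2}{t^3}\qquad(t>S). \tag{12}$$

Now integrate against $t^\alpha dt$, as in (3). The first term, which is common to (11) and (12), contributes $O(E)$. The two terms containing $\eta$ contribute $O(\eta S^\alpha)=O(E)$. The remaining term contributes $R$. ∎

### D.3 Combining the estimates

It remains to show that $R\lesssim\kappa^\gamma E$. If $\alpha>1/2$, then $H\le\eta\sqrt S$ gives
$$R\le H\int_0^St^{\alpha-3/2}dt\lesssim HS^{\alpha-1/2}\le E .$$

Suppose $\alpha<1/2$, and put $B=\max\{a,H^2\}$. The minimum in the definition of $R$ is at most $H/\sqrt{\max\{B,t\}}$, so
$$R\lesssim HB^{\alpha-1/2}. \tag{13}$$
If $2(n-1)\alpha\ge1$, then $\eta\le1$ gives $R\lesssim H^{2\alpha}\le\eta^{2(n-1)\alpha}S^\alpha\le E$.

Otherwise $2(n-1)\alpha+2n\gamma=1$, and therefore
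$$E=(\eta^{n-1}\sqrt S)^{2\alpha}\,(\eta^n\sqrt M)^{2\gamma}\,M^{-\gamma}\ge H^{2\alpha+2\gamma}M^{-\gamma}.$$
We have $1-2\alpha-2\gamma=(n-1-2\alpha)/n>0$ and $H\le\sqrt B$. Hence (13) gives
$$R/E\lesssim M^\gamma H^{1-2\alpha-2\gamma}B^{\alpha-1/2}\le(M/B)^\gamma\le\kappa^\gamma.\qquad∎$$

## Appendix E. Lower bounds

All matrices in this appendix are diagonal with distinct entries, and $b_x$ denotes the entry of $b$ at the eigenvalue $x$. We no longer normalize $b$.

### E.1 Keeping the Ritz values away from an eigenvalue

**Lemma 17.** *Suppose that $1\in\Lambda$, that all other eigenvalues are at least $4$, that $|\Lambda|>k$, and that $b$ has no zero entry. Suppose also that*
$$\sum_{x\in\Lambda\setminus\{1\}}x\,b_x^2P(x)^2\ge2b_1^2$$
*for every real polynomial $P$ with $\deg(P)<k$ and $P(1)=1$. Then for every $f\in\mathcal F$,*
$$\mathsf{err}_k(f)\ge|b_1|\int\frac{d\rho(t)}{(1+t)(2+t)^k}.$$

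*Proof.* Since $x-2\ge x/2$ for $x\ge4$, the hypothesis implies $\sum_{x\in\Lambda}(x-2)b_x^2P(x)^2\ge0$ for all real $P$ of degree less than $k$. Thus $T\succeq2I$. By Lemma 10, the entry of the error vector at the eigenvalue $1$ has modulus
$$|b_1|\int\prod_{i=1}^k\frac{\theta_i-1}{\theta_i+t}\,\frac{d\rho(t)}{1+t}.$$
Since $\theta_i\ge2$, each factor in the product is at least $1/(2+t)$. ∎

To check the hypothesis, we factor $P$ over its complex zeros $z$, counted with multiplicity, into the terms $\varphi_z(x)=(x-z)/(1-z)$. We use two observations. First, $|1-z|\le x+|x-z|$ for $x\ge1$, so
$$|x-z|\ge\beta x\quad\Longrightarrow\quad|\varphi_z(x)|\ge\beta/(1+\beta). \tag{14}$$
Second, $P$ has fewer than $k$ zeros. Among any $k$ equally spaced points, one is therefore at least half the spacing away from every zero. We call such a point *free*.

### E.2 The lower bounds in Theorems 4 and 5

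Fix integers $n,\ell\ge1$ and put $k=(n+1)\ell$. For $0<\eta\le1/4$, define
$$S=4\eta^{2-2n},\qquad U=4\eta^{-2n},\qquad\Lambda=\{1\}\cup\Lambda_0\cup\dots\cup\Lambda_\ell,$$
where
$$\Lambda_0=\{S(1+i\eta/k):1\le i\le k\},\qquad\Lambda_j=\{U(j+i\eta^3/k):1\le i\le k\}\quad(1\le j\le\ell).$$
In the next lemma, implied constants depend only on $n$ and $\ell$.

**Lemma 18.**

*(a) There is $\delta\in(0,1]$, depending only on $n$ and $\ell$, such that $\sum_{x\in\Lambda\setminus\{1\}}xP(x)^2\ge4\delta$ for every real $P$ with $\deg(P)<k$ and $P(1)=1$.*

*(b) For every $f\in\mathcal F$, some $p$ with $\deg(p)\le\ell+1$ satisfies $\max_{\Lambda}|f-p|\lesssim\eta\,|f(S)-f(1)|$.*

*Proof.* (a) Call a zero $z$ of $P$ *small* if $|z|\le4S$.

Suppose that $P$ has at most $n-1$ small zeros. Let $x\in\Lambda_0$ be free, and note that $S\le x\le2S$. By (14), each small zero has $|\varphi_z(x)|\gtrsim\eta$, and every other zero has $|\varphi_z(x)|\ge1/2$. Hence $xP(x)^2\gtrsim S\eta^{2n-2}=4$.

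Suppose instead that $P$ has at least $n$ small zeros. The $\ell$ discs $\{|z-jU|<U/2\}$ are disjoint, and $\deg(P)<(n+1)\ell$. So one of them, say the $j$th, contains at most $n$ zeros. It contains no small zero, because $4S\le U/4$. Let $x\in\Lambda_j$ be free.

- A small zero has $|\varphi_z(x)|\ge(3U/4)/(5S)\gtrsim\eta^{-2}$.
- A zero in the disc has $|x-z|\ge U\eta^3/(2k)$, so $|\varphi_z(x)|\gtrsim\eta^3$ by (14).
- Any other zero has $|x-z|\ge U/4$, so $|\varphi_z(x)|\gtrsim1$ by (14).

Therefore $|P(x)|\gtrsim\eta^{-2n}\eta^{3n}=\eta^n$, and $xP(x)^2\gtrsim U\eta^{2n}=4$.

(b) Let $p$ interpolate $f$ at $1,S,U,2U,\dots,\ell U$. For $x\ge1$, Lemma 10 gives
$$|f(x)-p(x)|\le|x-S|\prod_{j=1}^\ell\Big|1-\frac x{jU}\Big|\cdot\int\frac{d\rho(t)}{(1+t)(S+t)} .$$
By (2), the integral equals $|f(S)-f(1)|/(S-1)$. The factor in front of it is at most $\eta S$ on $\Lambda_0$, and is $O(U\eta^3)=O(\eta S)$ on $\Lambda_1,\dots,\Lambda_\ell$. The error at $x=1$ is zero. ∎

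Now let $n=\lfloor1/c\rfloor$. Since $c(n+1)>1$, we can fix $\ell$ so that $ck=c(n+1)\ell>\ell+1$. Given a large $\kappa$, choose $\eta$ so that $(\ell+1)U=\kappa$. Then $\kappa(A)\le\kappa$, $\eta=\Theta(\kappa^{-1/(2n)})$ and $S=\Theta(\kappa^{1-1/n})$.

Take $b_1=\sqrt\delta$ and $b_x=1$ for $x\neq1$, so that $\|b\|_2=O(1)$. Lemmas 17 and 18(a) bound $\mathsf{err}_k(f)$ below by a positive constant depending only on $f$ and $c$. Lemma 18(b) bounds $E_{ck}(f)$ above. Hence
$$C_f(c,\kappa)=\Omega\Big(\frac{\kappa^{1/(2n)}}{|f(S)-f(1)|}\Big). \tag{15}$$

A Stieltjes function is bounded on $[1,\infty)$, so for these functions (15) is $\Omega(\kappa^{1/(2n)})$. This includes $x^\alpha$ for $-1\le\alpha<0$. For $0<\alpha<1$, (15) is $\Omega(\kappa^{1/(2n)-\alpha(1-1/n)})$, which is the claimed bound whenever $\gamma>0$.

Finally, $C_f(c,\kappa)\ge C_f(c,2)>0$, as the instance $k=1$, $\Lambda=\{1,2\}$, $b=(1,1)^{\mathsf T}$ shows. This covers $\gamma=0$ and all bounded ranges of $\kappa$. The proofs of Theorems 4 and 5 are complete. ∎

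### E.3 Proof of Theorem 6

Fix $k$ with $ck>1$. Let $U=\kappa/2\ge16$ and
$$\Lambda=\{1,4\}\cup\{U(1+i/k):1\le i\le k\}.$$
Set $b_4=1$, and $b_x=U^{-3/2}$ at the $k$ large eigenvalues.

Let $\deg(P)<k$ and $P(1)=1$. If $P$ has no zero with $|z|\le8$, then $|P(4)|\ge2^{-k}$ by (14). Otherwise, consider a free large eigenvalue $x$. There all factors $|\varphi_z(x)|$ are $\Omega(1)$ and one is $\Omega(U)$, so $xb_x^2P(x)^2=\Omega(1)$. Lemma 17 therefore applies with some $b_1>0$ depending only on $k$, and gives $\mathsf{err}_k(f)=\Omega(1)$.

Let $p$ be the line interpolating $f$ at $1$ and $4$. By Lemma 10, its error at the large eigenvalues is $O(U)$. Hence $\|f(A)b-p(A)b\|_2=O(U^{-1/2})$. ∎

### E.4 Proof of Proposition 9

Choose $\ell$ with $q(\ell+1)<4\ell$, and then $k\ge2\ell$ with $ck>\ell+1$. Fix $\eta$. Start from the spectrum $\Lambda$ and vector $b$ of Appendix E.2 with $n=1$, so that each cluster has $2\ell$ points and Lemma 18(a) applies to degrees less than $2\ell$. For large $W$, append the eigenvalues $W,2W,\dots,kW$, each with $b_x^2=W^{-4\ell}$.

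We claim that the hypothesis of Lemma 17 holds at iteration $k$ once $W$ is large enough. If not, there are a sequence $W\to\infty$ and polynomials $P_W=\sum_{j<k}c_jx^j$ with $P_W(1)=1$ for which the sum in that lemma is less than $2\delta$. The appended eigenvalues then give $P_W(iW)=O(W^{2\ell-1/2})$ for $1\le i\le k$. Inverting the Vandermonde matrix on the points $1,\dots,k$ yields $c_jW^j=O(W^{2\ell-1/2})$, so $c_j\to0$ for $j\ge2\ell$.

Let $\tilde P_W$ be the truncation of $P_W$ to degrees less than $2\ell$. Then $P_W-\tilde P_W\to0$ on the fixed set $\Lambda$. Hence $\tilde P_W(1)\to1$, while
$$\limsup_{W\to\infty}\sum_{x\in\Lambda\setminus\{1\}}x\tilde P_W(x)^2\le2\delta .$$
This contradicts Lemma 18(a), and the claim follows.

By Lemma 17, $\mathsf{err}_k(x^{1/2})$ is bounded below by a positive constant independent of $\eta$ and of the large parameter $W$. Also $\|b\|_2=\Theta(1)$. Since $S=4$, the polynomial $p$ of Lemma 18(b) has error $O(\eta)$ on $\Lambda$. For fixed $\eta$, the appended eigenvalues contribute $O(W^{q(\ell+1)-4\ell})$ to $\int|\sqrt x-p|^qd\mu$, and this tends to zero. Thus $\|\sqrt x-p\|_{L^q(\mu)}=O(\eta)$ for large $W$. Letting $\eta\to0$ proves the proposition. ∎
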